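\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Tops{\o}e's entropy ratio: a decreasing moment density\\
and exact ranges of R\'enyi and Tsallis orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\HH{\mathcal H}
\newcommand\hR{h^{\mathsf R}_q}
\newcommand\hT{h^{\mathsf T}_q}
\newcommand\la{\lambda}
\newcommand\ph{\varphi}
\newcommand\om{\omega}
\newcommand\De{\Delta}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
Tops{\o}e's ratio is the exponent $R(p)$ for which the normalized binary
entropy equals $(4p(1-p))^{R(p)}$. By results of van de Graaf and Pinelis,
its coefficients $d_n$ in powers of $(1-2p)^2$ form a Hausdorff moment
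sequence. We prove that $((n+1)^\gamma d_n)_{n\ge0}$ is such a sequence if
and only if $\gamma\le1$. We then replace the Shannon entropy by the
R\'enyi or Tsallis entropy of order $q>0$. In the R\'enyi case the
coefficients form a moment sequence exactly when $q\le1$, while their
nonnegativity and the convexity of $R$ are each equivalent to
$q\le3/\ln4-1$. In the Tsallis case they form a moment sequence exactly
when $q\in(0,2]\cup\{3\}$, and $R$ is convex exactly when $q\notin(2,3)$.
\end{abstract}

For $q\in(0,\infty)\setminus\{1\}$ and $p\in(0,1)$, put
$S:=p^q+(1-p)^q$. The binary R\'enyi and Tsallis entropies, normalized to
equal $1$ at $p=1/2$, are
\begin{equation*}
\hR:=\frac{\ln S}{(1-q)\ln2}\quad\text{and}\quad
\hT:=\frac{S-1}{2^{1-q}-1}.
\end{equation*}
For $q=1$ both symbols denote the Shannon entropy
$-p\log_2p-(1-p)\log_2(1-p)$. With $h$ standing for any of these
functions, define
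\begin{equation*}
R(p):=\frac{\ln h}{\ln\bigl(4p(1-p)\bigr)}
\end{equation*}
on $[0,1]$, using continuity at $0$, $1/2$ and $1$. Thus
$R(0)=R(1)=\min(q,1)$. The coefficients $d_n$ are defined by the expansion
\begin{equation}\label{eq:series}
r(x):=R\Big(\frac{1-x}2\Big)=\sum_{n\ge0}d_nx^{2n}
\end{equation}
near $x=0$. By a \emph{moment sequence} we always mean a Hausdorff one,
that is, the sequence of moments of a finite positive measure on $[0,1]$.
For $q=1$ it is known \cite{deGraaf,pin26} that $(d_n)_{n\ge0}$ is a
moment sequence. Our first result strengthens this.

\begin{theorem}\label{thm:S}
Let $q=1$. The measure on $[0,1]$ with moments $d_n$ has a strictly
decreasing density on $(0,1)$. For real $\gamma$, the sequence
$\bigl((n+1)^\gamma d_n\bigr)_{n\ge0}$ is a moment sequence if and only if
$\gamma\le1$.
\end{theorem}

The next two theorems determine the orders for which the moment property
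and convexity persist.

\begin{theorem}\label{thm:R}
Let $h=\hR$ with $q>0$, and let $q_*:=3/\ln4-1=1.1640\ldots$. Then
$(d_n)_{n\ge0}$ is a moment sequence if and only if $q\le1$. Moreover, the
following are equivalent:
\begin{enumerate}
\item[\rm(a)] $q\le q_*$;
\item[\rm(b)] $d_n\ge0$ for all $n\ge0$;
\item[\rm(c)] $R$ is convex on $[0,1]$;
\item[\rm(d)] $\hR\le(4p(1-p))^{q/\ln4}$ for all $p\in(0,1)$.
\end{enumerate}
When they hold, \eqref{eq:series} is valid on $[-1,1]$, and all $d_n$ are
strictly positive, except that $d_1=0$ if $q=q_*$.
\end{theorem}

\begin{theorem}\label{thm:T}
Let $h=\hT$ with $q>0$. If $q\in\{2,3\}$, then $R\equiv1$. The other
orders behave as follows.
\begin{enumerate}
\item[\rm(i)] If $q<2$, then $(d_n)_{n\ge0}$ is a strictly positive moment
sequence, and $R$ is strictly convex on $[0,1]$.
\item[\rm(ii)] If $2<q<3$, then $(-d_{n+1})_{n\ge0}$ is a strictly positive
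moment sequence, and $R$ is strictly concave on $[0,1]$.
\item[\rm(iii)] If $q>3$, then $R$ is strictly convex on $[0,1]$, but
$(d_n)_{n\ge0}$ is not a moment sequence.
\end{enumerate}
In cases {\rm(i)} and {\rm(ii)}, \eqref{eq:series} is valid on $[-1,1]$.
\end{theorem}

Convexity for $q=1$ was Conjecture~6.2 of Tops{\o}e \cite{topsoe01}. Van de
Graaf \cite{deGraaf} settled it in 2026 by showing that $R$ is a Pick
function of $(1-2p)^2$, following the approach of Berg \cite{berg01} to
another conjecture of Tops{\o}e. He found the density in
Theorem~\ref{thm:S} explicitly and proved its positivity, in part by
interval arithmetic. Pinelis \cite{pin26} then gave an elementary proof of
the moment property. That property is the case $\gamma=0$ of
Theorem~\ref{thm:S}, and the main theorem of \cite{pin26} is also contained
in the case $q=1$ of either Theorem~\ref{thm:R} or Theorem~\ref{thm:T}.
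For other orders, the closest results known to us are the bounds
$\hT\ge4p(1-p)$ for $q\notin(2,3)$, due to Liu and Wang
\cite[Lemma~4.8]{liuWang}, and $\hT\le(4p(1-p))^{q/2}$ for $q\le2$, due to
Liu \cite[Theorem~3.2]{liu}. Corollary~\ref{cor} below gives the best
exponents.

We borrow the use of boundary values from \cite{berg01,deGraaf}, and the
derivative ratio, l'Hospital-type arguments and the use of a quotient
criterion from \cite{pin01,pin26}. R\'enyi orders in $(1,q_*]$ lead to a
signed measure, and Tsallis orders above $3$ are treated by a differential
inequality. We do not determine for which Tsallis orders $q>3$ all $d_n$
are nonnegative.

\section{Two boundary lemmas}

From now on, $h$ and $S$ are regarded as functions of $s=(1-2p)^2$. Put
\begin{equation*}
F:=-\ln h,\qquad G:=-\ln(1-s),\qquad D:=\frac FG,\qquad
E:=\frac{dF/ds}{dG/ds},
\end{equation*}
so that $r(x)=D(x^2)$. The function $S$ is analytic off $[1,\infty)$, and
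\begin{equation}\label{eq:neg}
S(-\tan^2\theta)=\frac{2\cos q\theta}{(2\cos\theta)^q}
\qquad(0\le\theta<\pi/2).
\end{equation}

\begin{lemma}\label{lem:rep}
Let $h=\hR$ with $0<q<2$, or $h=\hT$ with $0<q<3$, $q\ne2$. Then $F$
extends analytically from $(-1,1)$ to the upper and lower half-planes, and
\begin{equation}\label{eq:rep}
F(s)=s\int_{-1}^1\frac{\xi(t)\,dt}{1-st},\qquad\text{where}\quad
\xi(t):=\frac1\pi\Im F\Big(\frac1t+i0\Big)\in[0,2]\ \text{ a.e.}
\end{equation}
Except in the R\'enyi case with $q>1$, we have $\xi=0$ on $(-1,0)$.
\end{lemma}

\begin{proof}
For $q\ne1$ we have $S=2^{1-q}\sum_{n\ge0}\binom q{2n}s^n$, and Euler's
beta integral gives
\begin{equation*}
\binom q{2n}=-\frac{\sin\pi q}\pi\int_0^1v^{2n-q-1}(1-v)^q\,dv
\qquad(2n>q).
\end{equation*}
So, for $0<q<2$, $q\ne1$,
\begin{equation*}
S=2^{1-q}\Big(1-\frac{\sin\pi q}\pi
\int_0^1\frac{s\,v^{1-q}(1-v)^q}{1-sv^2}\,dv\Big).
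\end{equation*}
For $q=1$, similarly, $h=1-\frac1{\ln2}\int_0^1\frac{s(1-v)}{1-sv^2}\,dv$.
Hence, for $0<q<2$ and in both families, $\Im h<0$ when $\Im s>0$, and so
$0<\Im F<\pi$ there. Since $S$ is strictly monotone on $(-\infty,1)$ and
$S(1)=1$, we also have $h>0$ on $(-\infty,1)$, except in the R\'enyi case
with $q>1$. In that case $h>0$ on $(-1,1)$, by \eqref{eq:neg}.

For $h=\hT$ with $2<q<3$, the coefficients of $h/(1-s)$ are the negatives
of the tail sums of those of $h$, because $h(1)=0$. Thus, with some $C>0$,
\begin{equation*}
\frac h{1-s}=1-C\int_0^1\frac{s\,v^{3-q}(1-v)^q}{(1-v^2)(1-sv^2)}\,dv.
\end{equation*}
Again $h>0$ on $(-\infty,1)$, and now $0<\Im F<2\pi$ when $\Im s>0$.

In every case, $\Im F$ is a bounded harmonic function in the upper
half-plane, and hence the Poisson integral of its boundary values. That
Poisson integral is the imaginary part of the integral expression in
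\eqref{eq:rep}. The two sides of \eqref{eq:rep} therefore differ by a
constant, and both vanish at $s=0$.
\end{proof}

\begin{lemma}\label{lem:shape}
On $(0,1)$ the function $\xi$ is smooth and has the following shape.
\begin{enumerate}
\item[\rm(a)] For $\hT$ with $q<2$ and for $\hR$ with $q\le1$, it is
strictly increasing.
\item[\rm(b)] For $\hT$ with $2<q<3$, it is strictly decreasing.
\item[\rm(c)] For $\hR$ with $1<q<2$, there is $t_0\in[0,1)$ such that it is
strictly decreasing on $(0,t_0)$ and strictly increasing on $(t_0,1)$.
Moreover, $\xi>1/2$ and $\xi(1-)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=(1+2y)^{-2}$ with $y>0$. In this proof primes denote $d/dy$. At
$s=1/t+i0$ we have $p=-y-i0$, so that
\begin{equation*}
S=(1+y)^q+y^qe^{-i\pi q}.
\end{equation*}
Write the boundary value of $h$ as $X-iY$, with $X$ and $Y$ real. Then
$Y\ne0$, $\xi$ is smooth, and $\cot\pi\xi=X/Y$. So $\xi$ increases in $t$
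wherever $(X/Y)'>0$ and decreases wherever $(X/Y)'<0$.

For $q=1$ we get, as in \cite[Lemma~4]{deGraaf},
\begin{equation}\label{eq:rho}
h=-\frac{y(\rho+i\pi)}{\ln2},\qquad
\rho:=\frac{(1+y)\ln(1+y)}y-\ln y>0,
\end{equation}
and $\rho'=-y^{-2}\ln(1+y)$. Thus $X/Y=-\rho/\pi$ has a positive
derivative. For $\hT$ with $q\ne1$,
\begin{equation*}
\frac XY=\frac{(1+y)^q-1}{y^q\sin\pi q}+\cot\pi q,\qquad
\Big(\frac XY\Big)'=\frac{q\,\bigl(1-(1+y)^{q-1}\bigr)}{y^{q+1}\sin\pi q}.
\end{equation*}
The derivative is positive for $q<2$ and negative for $2<q<3$.

It remains to consider $\hR$ with $q\ne1$. Define $\tau>0$ by
$e^{-2\tau}=y/(1+y)$, and put $\beta:=2q-1$. Multiplying out
$S'\overline S$, we find that $h'$ is a positive multiple of
\begin{equation*}
\frac{\cosh\beta\tau+\cos\pi q\,\cosh\tau-i\sin\pi q\,\sinh\tau}{1-q}.
\end{equation*}
Hence $Y'>0$ and
\begin{equation*}
\varrho:=\frac{X'}{Y'}=\frac{\Gamma(\tau)}{\sin\pi q},\qquad
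\Gamma(\tau):=\frac{\cosh\beta\tau+\cos\pi q\,\cosh\tau}{\sinh\tau}.
\end{equation*}
The function $\sinh^2\tau\cdot d\Gamma/d\tau$ equals $-1-\cos\pi q<0$ at
$\tau=0$, and its $\tau$-derivative is
$(\beta^2-1)\cosh\beta\tau\,\sinh\tau$. Since $\tau$ decreases in $y$, it
follows that $\varrho'>0$ if $q<1$. If $1<q<2$, then $\varrho'$ is first
positive and then negative as $y$ grows.

As $X(0+)=Y(0+)=0$, the derivative $(X/Y)'$ has the sign of
\begin{equation*}
\varrho Y-X=\int_0^y\bigl(\varrho(y)-\varrho(v)\bigr)Y'(v)\,dv.
\end{equation*}
This is positive as long as $\varrho$ increases. Afterwards its derivative
$\varrho'Y$ is negative, so it changes sign at most once. This proves the
monotonicity statements. Finally, for $1<q<2$ we have $\beta>1$, so that
$\varrho<0$ and $\varrho(0+)=-\infty$. Therefore $X/Y$ is negative and
tends to $-\infty$ as $y\downarrow0$. Since $0<\xi<1$, this completes~(c).
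\end{proof}

\section{The moment representation}\label{sec:moments}

Let $\HH$ be the class of generating functions of moment sequences. We use
the following case of the quotient criterion of Ruscheweyh, Salinas and
Sugawa \cite[Theorem~1.10]{RSS}; see also \cite[Lemma~1]{pin26}. If $\phi$
is bounded, nonnegative and nondecreasing on $(0,1)$, then
\begin{equation*}
\int_0^1\frac{\phi(t)\,dt}{1-st}\Big/\int_0^1\frac{dt}{1-st}\in\HH.
\end{equation*}

\paragraph{Orders with a moment representation.}
The denominator above is $G/s$. By \eqref{eq:rep}, taking $\phi=\xi$ gives
$D\in\HH$ in case (a) of Lemma~\ref{lem:shape}. Taking $\phi=2-\xi$ gives
$2-D\in\HH$ in case (b). In neither case is $D$ constant, because $\xi$ is
not constant on $(0,1)$. So, as in \cite{pin26}, the representing measure
charges $(0,1]$, and all its moments are strictly positive. Monotone
convergence as $s\uparrow1$ extends \eqref{eq:series} to $[-1,1]$, and
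strict convexity or concavity follows term by term. This proves parts (i)
and (ii) of Theorem~\ref{thm:T}. It also proves all that
Theorem~\ref{thm:R} asserts for $q\le1$ about moments, positivity and
convergence. For $q\in\{2,3\}$, one has $\hT=1-s$ and so $R\equiv1$.

\paragraph{Orders without one.}
If $D\in\HH$, then $e^{-DG}$ is a positive analytic continuation of $h$ to
$(-\infty,1)$. For $\hR$ with $q>1$, this would force $S>0$ on that
interval. But \eqref{eq:neg} vanishes at $\theta=\pi/(2q)$.

For $\hT$ with $q>3$, it would force $S<1$ on $(-\infty,1)$. If
$q\in(3,5)\cup(7,9)$, then \eqref{eq:neg} tends to $+\infty$ as
$\theta\uparrow\pi/2$. For the remaining $q>3$, there is
$\theta\in[\pi/3,\pi/2)$ with $\cos q\theta\ge1/2$, and then \eqref{eq:neg}
is at least $1$. Indeed, $\theta=\pi/3$ works for $q\in[5,7]$, while for
$q\ge9$ the values $q\theta$ fill an interval longer than $4\pi/3$. Thus
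$D\notin\HH$ in all these cases.

\paragraph{The density for $q=1$.}
For the rest of this section, let $q=1$ and let $\nu$ be the measure with
moments $d_n$. Parametrize $t=(1+2y)^{-2}$ by
\begin{equation*}
L:=\ln\frac{1-t}t=\ln\bigl(4y(1+y)\bigr)\in\mathbb R,
\end{equation*}
and let primes denote $d/dL$. In particular, $y'=y(1+y)/(1+2y)$. With
$\rho$ as in \eqref{eq:rho}, put
\begin{equation*}
\ph:=\arctan\frac\pi\rho,\qquad
A:=-\rho'=\frac{(1+y)\ln(1+y)}{y(1+2y)},\qquad
\chi:=\frac A{\pi^2+\rho^2}.
\end{equation*}
Then $\xi=1-\ph/\pi$ and $-\xi'=\ph'/\pi=\chi$. The boundary value of $G$
is $-L+i\pi$. By Stieltjes inversion, $\nu$ has on $(0,1)$ the density
found in \cite{deGraaf}:
\begin{equation}\label{eq:f}
f=\frac{\Im D(1/t+i0)}{\pi t}=\frac{(1+e^L)P}{L^2+\pi^2},
\qquad P:=\ln|h|-\xi L.
\end{equation}
We show that $f$ is strictly increasing in $L$. The product formula for
$\cosh(L/2)$ supplies two facts:
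\begin{equation}\label{eq:cosh}
\frac{\cosh(L/2)}{L^2+\pi^2}\ \text{ increases on }[0,\infty),\qquad
\tanh\frac{|L|}2\ge\frac{4|L|}{L^2+\pi^2}.
\end{equation}

\paragraph{The range $L\ge0$.}
By \eqref{eq:rep} and the Sokhotski--Plemelj formula, $\ln|h|$ is the
principal value of $\int_0^1\xi(v)\,dv/(v-t)$. Also, $L$ is the principal
value of $\int_0^1dv/(v-t)$. Hence, by Tonelli's theorem,
\begin{equation*}
P=\int_0^1\frac{\xi(v)-\xi(t)}{v-t}\,dv
=\int_t^1\ln\frac{1-t}{v-t}\,d\xi(v)+\int_0^t\ln\frac t{t-v}\,d\xi(v).
\end{equation*}
Regard $\chi$ as a function of $L$. The substitution $v=1/(1+e^M)$ gives
$P=P_1+P_2$, where
\begin{align*}
P_1&:=\int_{\mathbb R}\chi(L+M)\ln\frac1{1-e^{-|M|}}\,dM,\\
P_2&:=\int_{-\infty}^L\chi(M)\ln(1+e^M)\,dM
+\int_L^\infty\chi(M)\ln(1+e^{-M})\,dM.
\end{align*}
The function
\begin{equation*}
e^{L/2}\chi=\sqrt{1-t}\cdot\frac{(1+y)\ln(1+y)}y\cdot\frac1{\pi^2+\rho^2}
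\end{equation*}
is a product of positive, strictly increasing functions of $L$. So
$e^{L/2}P_1$ is strictly increasing on $\mathbb R$. Further, $P_2>0$ and
$P_2'=L\chi$. Therefore $e^{L/2}P$ is positive and strictly increasing on
$[0,\infty)$. By \eqref{eq:f} and \eqref{eq:cosh}, so is $f$.

\paragraph{The range $L\le0$.}
Here we prove that $f'>0$, that is,
\begin{equation}\label{eq:goal}
P'+cP>0,\qquad c:=\frac{e^L}{1+e^L}+\frac{2|L|}{L^2+\pi^2}.
\end{equation}
Put $\zeta:=y/(1+2y)$. From \eqref{eq:rho} and $\ph'=A\sin^2\ph/\pi$ we get
\begin{align}
P&=\ln\frac\pi{4\ln2}-\ln\sin\ph-\ln(1+y)+\frac{\ph L}\pi,\label{eq:P}\\
\pi(P'-L\chi)&=\ph-A\sin\ph\cos\ph-\pi\zeta.\label{eq:P'}
\end{align}
At $L=0$ we have $y=(\sqrt2-1)/2$, $\rho=2.671\ldots$ and
$\ph=0.866\ldots$. So $y<0.21$ and $\ph<0.87$ throughout the range. The
inequality $(1+y)\ln(1+y)\le y+y^2/2$ gives
\begin{equation*}
A\le1-\tfrac32\zeta\le\frac{(1+y)(1+3y/2)}{(1+2y)^2}.
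\end{equation*}

We first bound $P'$ from below. Let $T:=(\ph-\sin\ph\cos\ph)/\zeta$. Since
$\ph-\sin\ph\cos\ph\ge\frac23\sin^3\ph$ and
$3(1+3y/2)\sin\ph<3\cdot1.32\cdot0.77<\pi$,
\begin{equation*}
(\ln T)'\le\frac{3A\sin\ph}\pi-\frac{1+y}{(1+2y)^2}<0.
\end{equation*}
At $L=0$ we have $T=2.54\ldots$, so $T>2.5$ throughout. At the point where
$\ph=\pi/6$, we have $\pi\sqrt3=\rho<1.11-\ln y$. There $y<0.02$ and
$T>0.09/0.02>\pi$, and so $T>\pi$ whenever $\ph\le\pi/6$. For
$\pi/6\le\ph<0.87$, we have $\frac34\sin2\ph\ge\frac38\sqrt3>\pi-2.5$. Thus
\eqref{eq:P'} is at least $\zeta(T+\frac34\sin2\ph-\pi)>0$. As $A\le1$,
this yields
\begin{equation}\label{eq:P'low}
P'>-\frac{|L|}{\rho^2+\pi^2}.
\end{equation}

Next we bound $P$ from below. Let $\la:=|L|/\pi$. Since
\begin{equation*}
\rho+L=\ln4+\frac{(1+2y)\ln(1+y)}y\ge\ln4+1>\frac{3\pi}4,
\end{equation*}
we have $\la\le\cot\ph-\frac34$. Insert this in \eqref{eq:P}, together with
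$\ln\sin\ph\le\ln\ph-\ph^2/6$, $\ph\cot\ph\le1-\ph^2/3$ and
$\ln\frac\pi{4\ln2}>0.124$. We obtain
\begin{equation*}
P\ge g-y,\qquad g:=-0.876-\ln\ph+\tfrac34\ph+\tfrac12\ph^2.
\end{equation*}
The tangent to $-\ln\ph$ at $0.7$ shows that
$g\ge0.4806-\frac{19}{28}\ph+\frac12\ph^2>\frac14$. Hence
$y\le e^L/4\le e^Lg$ and $P\ge(1-e^L)g$. By \eqref{eq:cosh},
\begin{equation*}
cP\ge\Big(e^L\tanh\frac{|L|}2+\frac{2|L|(1-e^L)}{L^2+\pi^2}\Big)g
\ge\frac{2|L|(1+e^L)g}{L^2+\pi^2}.
\end{equation*}
In view of \eqref{eq:P'low}, inequality \eqref{eq:goal} follows once we
check that
\begin{equation*}
2(1+e^L)g\ge Q:=\frac{L^2+\pi^2}{\rho^2+\pi^2}.
\end{equation*}
Note that $Q\le(\la^2+1)/\bigl((\la+\frac34)^2+1\bigr)$. For $\la\le0.4$
this gives $Q\le0.64<(1+e^{-0.4\pi})/2$, and for $0.4\le\la\le1.1$ it gives
$Q\le1/2$. In both cases $g>1/4$ suffices. For $\la\ge1.1$ we have
$\cot\ph\ge1.85$, so that $\ph<1/2$. Also,
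\begin{equation*}
Q=(\la^2+1)\sin^2\ph\le1-\tfrac34\sin2\ph+\tfrac9{16}\sin^2\ph
\le1-\tfrac32\ph+\ph^2+\ph^3.
\end{equation*}
So $2g-Q\ge-2.752-2\ln\ph+3\ph-\ph^3$. The last expression decreases on
$(0,1/2]$ and is positive at $1/2$. This proves \eqref{eq:goal}.

\paragraph{The weighted coefficients.}
We have shown that $f$ is strictly decreasing in $t$. So
$f(t)=\kappa((t,1])$ on $(0,1)$ for some positive measure $\kappa$ on
$(0,1]$. Also, $\nu(\{1\})=0$ because $\sum_nd_n=1$. By Tonelli's theorem,
the numbers $(n+1)d_n$ are the moments of the finite measure
$\nu(\{0\})\delta_0+t\,\kappa(dt)$. For $\gamma<1$, the numbers
$(n+1)^{\gamma-1}$ are the moments of
$(-\ln t)^{-\gamma}dt/\Gamma(1-\gamma)$, and termwise products of moment
sequences are moment sequences. This settles all $\gamma\le1$.

If $((n+1)^\gamma d_n)$ were a moment sequence for some $\gamma>1$, it
would be bounded. Then $1-D(s)=\sum_nd_n(1-s^n)=O((1-s)^\varepsilon)$ for
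some $\varepsilon>0$. However, $h/(1-s)\to\infty$ as $s\uparrow1$, so that
$1-D=\ln\bigl(h/(1-s)\bigr)/G\ge1/G$ near $s=1$. This contradiction
completes the proof of Theorem~\ref{thm:S}.

\section{Strict positivity for R\'enyi orders above one}

Let $h=\hR$, and write $E=\sum_{n\ge0}e_ns^n$. Integrating $dF=E\,dG$ gives
\begin{equation}\label{eq:avg}
D(s)=\int_0^1E\bigl(1-(1-s)^\theta\bigr)\,d\theta,
\end{equation}
so that $e_0=d_0$ and $e_1=2d_1$. Expanding $\ln S$ to second order, we find
\begin{equation*}
F=\frac q{\ln4}\Big(s+\Big(\frac{3-q-q^2}6+\frac q{2\ln4}\Big)s^2\Big)
+O(s^3).
\end{equation*}
Consequently, for all $q>0$,
\begin{equation}\label{eq:d01}
d_0=\frac q{\ln4},\qquad d_1=\frac{q^2(q_*-q)}{6\ln4}.
\end{equation}
Statement (d) of Theorem~\ref{thm:R} says that $R\ge d_0$. If $q>q_*$, then
$d_1<0$, and (b), (c) and (d) all fail.

Now let $1<q\le q_*$, so that $e_1\ge0$. We prove that $e_n>0$ for all
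$n\ge2$.

\paragraph{A signed representation.}
The function $v\mapsto S(-v^2)=2^{1-q}\Re(1+iv)^q$ is decreasing and
concave on $(0,\infty)$, since its second derivative is
$-2^{1-q}q(q-1)\Re(1+iv)^{q-2}<0$. It vanishes at $v_0:=\tan\theta_0>1$,
where $\theta_0:=\pi/(2q)$. Put $a:=v_0^{-2}$. For $t\in(-1,-a)$, we have
$h(1/t)>0$ and $\xi(t)=0$. For $t=-v^{-2}\in(-a,0)$, the boundary value of
$\ln S$ is $w+i\pi$, where $w:=\ln|S(-v^2)|$ increases from $-\infty$ to
$\infty$ with $t$. Hence $\cot\pi\xi=-w/\pi$, and
\begin{equation}\label{eq:cauchy}
d\xi=\frac{dw}{\pi^2+w^2}\quad\text{on }(-a,0).
\end{equation}
Together with Lemma~\ref{lem:shape}(c), this shows that $\xi$ has bounded
variation on $(-1,1)$. By \eqref{eq:rep} and integration by parts, the
coefficient of $s^n$ in $dF/ds$ is $1-\int t^{n+1}\,d\xi$. Thus the series
for $E$ converges for $|s|<1$, and
\begin{equation*}
e_0=1-\int t\,d\xi,\qquad e_n=\int t^n\,d\mu\quad(n\ge1),\qquad
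d\mu:=(1-t)\,d\xi.
\end{equation*}
The measure $\mu$ is supported in $[-a,1]$. It is positive on $[-a,0)$,
negative on $(0,t_0)$, and positive and nonzero on $(t_0,1)$. An atom at
$0$ would not affect any of these integrals.

\paragraph{Comparison with the first coefficient.}
Let $n\ge2$. If $t_0\ge a$, the sign pattern of $\mu$ gives
\begin{equation*}
e_n-t_0^{n-1}e_1=\int t\,(t^{n-1}-t_0^{n-1})\,d\mu>0,
\end{equation*}
and so $e_n>0$.

Suppose that $t_0<a$, and put $m_k:=\int_{(t_0,1)}t^k\,d\mu$. The
inequality $e_1\ge0$ says that
\begin{equation}\label{eq:m1}
\int_{[-a,t_0]}|t|\,d|\mu|\le m_1.
\end{equation}
By this and Jensen's inequality,
\begin{equation*}
e_n\ge m_n-a^{n-1}m_1\ge m_1\bigl((m_1/m_0)^{n-1}-a^{n-1}\bigr).
\end{equation*}
It remains to show that $m_1>am_0$.

Since $\xi(t_0+)\ge1/2$ and $t\,d\xi\le0$ on $[-a,t_0]$,
\begin{equation*}
m_0=1-\xi(t_0+)-\int_{(t_0,1)}t\,d\xi\le\frac12-\int t\,d\xi
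=\frac q{\ln4}-\frac12<0.35.
\end{equation*}
To bound $m_1$, note that the slope of $-S(-v^2)$ at $v_0$ is
\begin{equation*}
\frac{q\sin\theta_0\,(2\cos\theta_0)^{1-q}}{v_0}\ge\frac1{v_0},
\end{equation*}
because $\sin\theta_0\ge2\theta_0/\pi=1/q$ and $\theta_0\ge\pi/3$. By
concavity of $S(-v^2)$, we get $e^w\ge v/v_0-1$ for $v>v_0$. In other
words, $|t|\ge a(1+e^w)^{-2}$ on $(-a,0)$. Now \eqref{eq:m1},
\eqref{eq:cauchy} and symmetrization in $w$ give
\begin{equation*}
\frac{m_1}a\ge\int_{\mathbb R}\frac{dw}{(1+e^w)^2(\pi^2+w^2)}
=\int_{\mathbb R}\Big(\frac12-\frac{e^w}{(1+e^w)^2}\Big)\frac{dw}{\pi^2+w^2}
\ge\frac12-\frac1{\pi^2}>0.39.
\end{equation*}
So $e_n>0$ in this case too.

\paragraph{Conclusion.}
For $0<\theta<1$, all nonconstant Taylor coefficients of $1-(1-s)^\theta$
are positive. By \eqref{eq:avg} and Tonelli's theorem, the Taylor series of
$D$ represents it on $[0,1)$, and $d_n>0$ for $n\ge2$. The signs of $d_0$
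and $d_1$ are given by \eqref{eq:d01}, and monotone convergence extends
\eqref{eq:series} to $[-1,1]$. With Section~\ref{sec:moments}, we now have
a series with nonnegative coefficients on $[-1,1]$ for every $q\le q_*$.
This yields (b), (c) and (d), and Theorem~\ref{thm:R} is proved.

\section{Convexity for Tsallis orders above three, and consequences}

Let $h=\hT$ with $q>3$, and put $b:=q-1>2$. For $x\in(0,1)$, write
\begin{equation*}
s=x^2,\qquad x=\tanh\tau,\qquad z:=\frac{1-s}s.
\end{equation*}
In this section primes denote derivatives with respect to $G\in(0,\infty)$,
and the subscript $x$ denotes $d/dx$. Thus $E=F'$, $x'=xz/2$,
$\tau'=1/(2x)$ and $z'=-z(1+z)$. Since $1-S=qp-\binom q2p^2+O(p^3)$, with
a corresponding expansion for its derivative,
\begin{equation}\label{eq:Eend}
E=1-\frac{q-3}2\,p+O(p^2)\qquad\text{as }p=\frac{1-x}2\downarrow0.
\end{equation}

\paragraph{A differential system.}
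Define
\begin{equation*}
K:=\frac{b\coth b\tau-\coth\tau}x,\qquad
j:=1-\Big(\frac{b\sinh2\tau}{2\sinh b\tau}\Big)^2,\qquad
\De:=K-1-jz.
\end{equation*}
As $b>2$, we have $K>1$ and $0<j<1$. Differentiation, using
$z=1/\sinh^2\tau$, gives
\begin{equation}\label{eq:system}
K'=-\frac{z\De}2,\qquad j'=(1-j)(K-1),\qquad
\De'=z\Big(jK-\frac32\De\Big).
\end{equation}
Since $S=2^{1-q}\cosh q\tau/\cosh^q\tau$, the function $-h'=Eh$ is a
positive constant times $\sinh b\tau/(\sinh\tau\cosh^q\tau)$. Hence
\begin{equation}\label{eq:V}
V:=\frac{E'}E=E+\frac{K-q}2,\qquad V'=EV-\frac{z\De}4.
\end{equation}

\begin{lemma}\label{lem:omega}
We have $\De>0$, $V>0$, $0<E<1$, and
$\om:=jK/\De>1+\sqrt{2(1-j)}$.
\end{lemma}

\begin{proof}
As $x\downarrow0$, we have $K\to(b^2-1)/3$ and $jz\to(b^2-4)/3$. By
\eqref{eq:system}, $(x^3\De)'=x^3jzK>0$, so $\De>0$. Since $G\sim x^2$,
integrating this identity also gives $z\De\sim\frac25jzK$, so that
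$\om\to5/2$ as $x\downarrow0$. By \eqref{eq:V}, $(hV)'=-hz\De/4<0$, and
$hV\to0$ as $x\uparrow1$. Thus $V>0$, and $E$ increases to its limit $1$.

Let $\theta:=1-\De/K=(1+jz)/K\in(0,1)$. Then $(K-1)\theta>jz$, and
\eqref{eq:system} yields
\begin{equation*}
\frac{\om'}{z\om}=\frac{(1-j)(K-1)}{jz}+\frac\theta2+1-\om
>\frac{1-j}\theta+\frac\theta2+1-\om\ge1+\sqrt{2(1-j)}-\om.
\end{equation*}
The function $1+\sqrt{2(1-j)}$ is decreasing and starts at $1+\sqrt2<5/2$.
At a first point where $\om$ met it, we would have $\om'>0$, which is
impossible.
\end{proof}

\begin{lemma}\label{lem:key}
The function $E_x/\sqrt{1-x^2}$ is positive and strictly increasing on
$(0,1)$.
\end{lemma}

\begin{proof}
We have $E_x=2EV/(xz)>0$. Put $M:=z\De/(4V)$, so that $V'/V=E-M$. The
logarithmic derivative of our function with respect to $G$ is
\begin{equation*}
Z:=V+E+\frac{z+3}2-M.
\end{equation*}
We claim that $Z'<0$ wherever $Z=0$.

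At such a point, $0<M<V+(z+5)/2$ and $V'/V=-V-(z+3)/2$. By
\eqref{eq:system}, $M'/M=V+\frac12-(2-\om)z$ there. Hence
\begin{equation*}
Z'=-2V^2-(z+3)V-\frac{z(1+z)}2+M\Big((2-\om)z-\frac12\Big).
\end{equation*}
Suppose that $Z'\ge0$. Then the last term is positive, and so
\begin{equation}\label{eq:contra}
2V^2+(z+3)V+\frac{z(1+z)}2
<\Big(V+\frac{z+5}2\Big)\Big((2-\om)z-\frac12\Big).
\end{equation}
If $\om\ge11/8$, this implies $3z^2-13z+20<0$, which is false for every
real $z$. So $\om<11/8$, and Lemma~\ref{lem:omega} gives $j>119/128$. Since
$\om\De=j(\De+1+jz)$,
\begin{equation}\label{eq:Delow}
\De=\frac{j(1+jz)}{\om-j}>\frac{119^2}{128\cdot57}\,(1+z)>1.94\,(1+z).
\end{equation}

On the other hand, \eqref{eq:contra} and $\om>1$ give $7z>8V^2+14V+5$. In
particular, $z>2V+\frac57$. Also, $V<\frac27z$, because $8V^2+5>12V$.
Therefore $M<z+\frac{15}7<\frac53(1+z)$ and
\begin{equation*}
\De=\frac{4VM}z<\frac{40}{21}\,(1+z)<1.91\,(1+z).
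\end{equation*}
This contradicts \eqref{eq:Delow} and proves the claim.

If $Z\le0$ at some point, the claim shows that $Z<0$ from there on. Then
$E_x=O(\sqrt{1-x^2})$ as $x\uparrow1$, so that $1-E=o(p)$, contrary to
\eqref{eq:Eend}. Hence $Z>0$ everywhere.
\end{proof}

\paragraph{From the derivative ratio to convexity.}
Put $W:=G^2/G_x$. Then $W(0+)=0$ and $W_x=mG$, where
\begin{equation*}
m:=2-\frac{(1+s)G}{2s}=\frac32-\sum_{n\ge1}a_ns^n,\qquad
a_n:=\frac12\Big(\frac1n+\frac1{n+1}\Big).
\end{equation*}
Since $na_n$ increases,
\begin{equation*}
(1-s)\frac{dm}{ds}+\frac m2
=\sum_{n\ge1}\Big(na_n-(n+1)a_{n+1}-\frac{a_n}2\Big)s^n<0.
\end{equation*}
Thus $m/\sqrt{1-x^2}$ is decreasing on $(0,1)$.

Regard all functions as functions of $x$. Then $r_x=I/W$, where
$I:=EG-F=\int_0^xE_x(v)G(v)\,dv>0$. Hence $r_{xx}$ has the sign of
\begin{equation*}
E_xW-mI=\int_0^x\bigl(E_x(x)m(v)-m(x)E_x(v)\bigr)G(v)\,dv.
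\end{equation*}
If $m(x)\le0$, the left-hand side is plainly positive. If $m(x)>0$, then
$m>0$ on $(0,x]$ and, by Lemma~\ref{lem:key}, $E_x/m$ is strictly
increasing there. So the right-hand side is positive. Thus $r_{xx}>0$ on
$(0,1)$. As $r$ is even, smooth on $(-1,1)$ and continuous on $[-1,1]$, it
is strictly convex. This finishes the proof of Theorem~\ref{thm:T}.

\paragraph{Power-type bounds.}
For $q=1$, the following statement is Tops{\o}e's pair of bounds
\cite{topsoe01}.

\begin{corollary}\label{cor}
Let $h=\hT$ with $q>0$, or $h=\hR$ with $0<q\le q_*$. Then, for all
$p\in(0,1)$, the value of $h$ lies between $(4p(1-p))^{\min(q,1)}$ and
$(4p(1-p))^{d_0}$, and both exponents are best possible. Here
$d_0=q(q-1)/(2^q-2)$ for $\hT$ with $q\ne1$, and $d_0=q/\ln4$ for $\hR$.
\end{corollary}

\begin{proof}
The function $R$ is symmetric about $1/2$ and either convex or concave. So
its range is the interval with endpoints $R(0)=\min(q,1)$ and $R(1/2)=d_0$.
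Finally, $d_0$ is the coefficient of $s$ in $1-h$.
\end{proof}

For $0<q<2$, we have $q(q-1)/(2^q-2)>q/2$, so the corollary improves the
upper bound of \cite{liu} quoted above.

\paragraph{Use of AI tools.}
The arguments and the text of this note were produced by an AI system. No
step relies on computer algebra or interval arithmetic. The decimal
constants are values of elementary functions at explicitly given points.

\end{document}
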